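# A PTAS for Dynamic Revenue Management under the Tree Choice Model with Product-Level Inventories, Stationary Demand and a Bounded Price Ratio

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study a retailer who sells limited inventories over $T$ periods and may change the assortment after every customer. Customers follow the nonparametric tree choice model of Paul, Davis and Feldman, in which each preference list runs up or down a tree of products. We assume that each product has its own inventory and that arrival probabilities are constant over time. The optimal policy solves a dynamic program with exponentially many states, and the usual linear program can overestimate its value by a constant factor. For every fixed $\epsilon>0$, we give a policy that runs in time polynomial in the input length and $T$. Its loss against the dynamic program is at most $\epsilon$ times the highest price times the largest achievable expected sales volume. When the ratio between prices is bounded, this is a polynomial time approximation scheme. The tree, the list lengths and the inventories are unrestricted. First, we show that the long-range decisions of an optimal policy can be made without observing demand, at a small loss. Second, we give a dynamic program that finds these decisions in polynomial time.

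## 1 Introduction

**Overview and Motivation**

A choice model is useful in revenue management only if the retailer can optimize under it. Paul, Davis and Feldman [1] introduced the nonparametric tree model with this test in mind. Products are the nodes of a rooted tree. A customer walks up or down a path and buys the first offered product she meets. They solve the static assortment problem exactly and then turn to selling limited capacity over time. There they write down the dynamic program they want to solve, note that its state space is exponential, and study a deterministic linear program instead.

The linear program is accurate for large inventories, but not for small ones. Suppose there are $T$ products with one unit each and equal prices, and each customer wants a single random product. The linear program sells everything, while no policy sells more than about 63% of the stock. Guarantees measured against the linear program therefore cannot approach one.

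We return to the dynamic program. When all lists are short, it is natural to cut the tree into small pieces and manage each separately. Long lists defeat this approach. To let a customer reach a distant product, the retailer must close every product on the way. This one decision affects many inventories, each of which would prefer a different closing time. Such decisions can also be nested at logarithmically many length scales.

**Contributions:**

We assume throughout that each product has its own inventory and that demand is stationary. Let $Q$ be the largest expected number of units that any policy can sell. We give a polynomial time policy whose expected revenue is within $\epsilon r_{\max}Q$ of the value of the dynamic program. When the price ratio is bounded, this is a polynomial time approximation scheme (PTAS). Unit inventories and lists of any length, in both directions, are allowed. To our knowledge, no such scheme was known even when the tree is a path.

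The proof has two parts. The first is structural. We divide the tree into cells with constant expected demand and group the cells into blocks. We show that the role of each block, such as letting customers pass or catching them, can be drawn from a schedule fixed in advance. The reason is that a coarse record of these roles carries little information about the arrivals.

The second part finds a nearly optimal schedule. This problem is deterministic but not convex. We describe the interaction between a part of the tree and its complement with only $(\log\log T)^{O(1)}$ states, so that a dynamic program over histograms of states takes polynomial time.

The exponent of the running time grows very quickly with $1/\epsilon$. The result concerns approximability, and we report no computational experiments.

**Related Literature:**

The closest work is [1], which extends the intree and outtree models of Honhon, Jonnalagedda and Pan [2]. We use its compact linear program as a subroutine and adapt its top-down sampling procedure.

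Substitutable products with separate inventories go back to the parallel flights problem of Zhang and Cooper [3]. The choice-based linear program is asymptotically exact as capacities and demand grow [4]. For more general choice models and arrivals than ours, the policies in [5, 6, 7] have guarantees that are constant or that approach one as inventories grow. Zhang, Li and Huh [8] give approximation guarantees against the optimal online policy for consecutive stays under Markov chain choice. A separate literature chooses initial stocks and leaves substitution to stock-outs [9, 10].

Approximating the optimal online policy is PSPACE-hard, within some constant, for Bayesian matching with time-varying arrivals [11]. A factor of 0.678 is achievable there [12]. Approximation schemes are known for special laminar selection problems [13, 14], for departing customers in quasi-polynomial time [15], and for certain matching queues [16]. In these problems the decision maker allocates directly, so one offer does not block access to another.

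We borrow several ideas. Anari et al. [13] solve small subproblems exactly and link them in expectation. Our coupling is Marton's [17]. The choice of scales is a shifting argument in the style of [18]. Section 5 uses heavy paths [19] and the binary indexing of [20].

Section 2 states the model and the result. Section 3 decomposes the tree, and Section 4 reduces the dynamic program to a deterministic problem. Section 5 solves that problem, and Section 6 concludes.

## 2 The Tree Choice Model with Inventories

The $n$ products are the nodes of a rooted tree. The list of a customer class $g$ is a *linear* path: it joins a node, its *lower end*, to an ancestor or to itself, its *upper end*. The list is read upward or downward, and its first node is its *origin*.

In each of $T$ periods, independently, a customer of class $g$ arrives with probability $\lambda_g$, where $\sum_g\lambda_g\le1$. She chooses the first offered product on her list, if there is one. The retailer sets the assortment before she arrives and observes only her choice. Product $j$ has price $r_j$ and integer inventory $c_j$. With $\Pr_j(S)$ denoting the probability that $j$ is chosen from $S$, the dynamic program is

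$$V_t(x)=V_{t+1}(x)+\max_{S\subseteq\{j:x_j\ge1\}}\sum_{j\in S}\Pr\nolimits_j(S)\,\big[r_j+V_{t+1}(x-e_j)-V_{t+1}(x)\big], \tag{1}$$

with $V_{T+1}=0$. This is program (12) of [1] with one resource per product. Let $\mathrm{OPT}=V_1(c)$. The largest expected sales volume $Q$ satisfies $r_{\min}Q\le\mathrm{OPT}\le r_{\max}Q$.

**Theorem 2.1.** *Consider the tree model with product-level inventories and stationary arrivals. For every fixed $\epsilon>0$, there is a randomized policy that runs in time polynomial in the input length and $T$ and has expected revenue at least $\mathrm{OPT}-\epsilon r_{\max}Q$. In particular, (1) admits a PTAS when $r_{\max}/r_{\min}$ is bounded by a constant.*

Appendix A derives this theorem from the following one, whose proof occupies Sections 3 to 5.

**Theorem 2.2.** *In the same setting, if $r_{\max}\le1$, there is a polynomial time policy with expected revenue at least $\mathrm{OPT}-\epsilon T$.*

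Neither linear lists nor the restriction on resources can simply be dropped. The proof of the next statement is also in Appendix A.

**Proposition 2.3.** *With prices in $\{1,2\}$, computing the optimal revenue is APX-hard if lists may be arbitrary paths in a tree, or if a product may consume three resources.*

We use the following result from [1] (Proposition 5.1, Corollary 5.2 and the proof of Theorem 5.4).

**Proposition 2.4.** *For every rooted tree there is a polytope of polynomial size with these properties. Each point gives an efficiently samplable distribution over assortments. The probability that a product is offered, and the probability that a given linear class chooses it, are linear in the point. Every distribution over assortments agrees with some point on all these probabilities.*

In particular, each maximization in (1) takes polynomial time. So (1) can be solved exactly when the number of sales is capped by a constant.

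From now on $r_{\max}\le1$. A *relaxed policy* may offer products that are out of stock, and it sees each customer's class after she chooses. If $D_j$ customers choose $j$, its payoff is
$$U(D)=\sum_j r_j\min(c_j,D_j).$$
The function $U$ is nondecreasing, and removing one choice lowers it by at most one.

**Lemma 2.5.** *Every relaxed policy can be efficiently converted into a feasible policy that earns at least as much in expectation. Hence the best relaxed policy earns $\mathrm{OPT}$.*

*Proof.* Offer the in-stock part of the relaxed assortment. After each choice, draw a class from its conditional distribution given that choice and report it to the relaxed policy. The reported classes are independent with law $\lambda$. Whenever a reported class chooses an in-stock product from the relaxed assortment, that product has been sold. So at least $\min(c_j,D_j)$ units of $j$ are sold. Conversely, every feasible policy is a relaxed policy. □

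We work with relaxed policies. We may freely split a class into copies and pad lists with *dummy* products that have no inventory.

## 3 Cells, Blocks and Schedules

Let $1/\epsilon$ be a large power of two. The notation $O(\cdot)$ hides absolute constants, and *negligible* means $O(\epsilon T)$. It suffices to find a policy with negligible loss. For a power of two $a\ge1/\epsilon$, put

$$b=a/\epsilon,\qquad K=b/\epsilon,\qquad M=K^5,\qquad d=M/\epsilon. \tag{2}$$

Write $d=\varphi(a)$, and let $a_0=1/\epsilon$ and $a_{s+1}=\varphi(a_s)$ for $s<\epsilon^{-2}$. Instances with bounded $T$ can be solved exactly. We may therefore assume that $T$ is large and, after discarding a constant number of periods, divisible by every $a_s$.

### 3.1 Decomposing the Tree

The *mass* of class $g$ is $T\lambda_g$. Each class contributes its mass to both of its ends, and the *weight* $w(\cdot)$ of a set of nodes is the total contributed to it. The whole tree has weight at most $2T$.

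First split the classes so that each has mass at most one. Extend each list by a private dummy leaf below its lower end and a private dummy inserted just above its upper end. Add a dummy root. Every node now has weight at most one.

**Trunk and bushes.** Choose a multiple $s$ of $1/\epsilon$ with $0\le s<\epsilon^{-2}$. Call a non-root node *intermediate* if its subtree has weight in $(a_s,a_{s+1/\epsilon}]$. Ignore all classes with an end at an intermediate node, and splice these nodes out of the tree.

The loss is at most the weight of the intermediate nodes plus their expected sales under an optimal policy. The $1/\epsilon$ choices of $s$ give disjoint sets of nodes, so some choice loses at most $3\epsilon T$. A policy for the new instance earns at least as much on the old one. From here on, $\mathrm{OPT}$ refers to the new instance.

The root and the nodes whose subtree weight exceeded $a_{s+1/\epsilon}$ form the *trunk*. The remaining components are *bushes*, each of weight at most $a_s$. By extending trunk nodes into paths of dummies, we arrange that each trunk node carries at most one bush. We count a bush, and any list end in it, as located at its trunk node.

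**Gaps.** The *gaps* of an assortment are the components left when its products are removed from the trunk. Choose $a=a_{s'}$ with $s\le s'<s+1/\epsilon$, and define $b,K,M,d$ by (2). A gap is *small* if its weight is at most $a$, *large* if its weight exceeds $d$, and *medium* otherwise.

Fix a deterministic optimal policy $\Pi$. The ranges $(a,d]$ are disjoint for different $s'$. So for some $s'$, the expected weight of medium gaps under $\Pi$, averaged over periods, is at most $2\epsilon T$. We call a pair $(s,s')$ with both properties *good*. The algorithm will try all $\epsilon^{-2}$ pairs.

**Cells and blocks.** The trunk has $O(T/d)$ leaves. Cutting below each branching node divides it into $O(T/d)$ paths, called *stems*. Cut each stem, with its bushes, into consecutive *cells* of weight between $b$ and $2b$. Group the cells of each stem into *blocks* of $M/b$ consecutive cells. The last cell and last block of a stem may be smaller.

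There are $O(T/b)$ cells and $n_B=O(T/M)$ blocks, and every block has weight at most $2M$. The blocks form a tree. When we compare the height of a list end with a block, we mean the block containing that end. A class *passes through* a block if it visits the block but has no end there. Its list then contains the whole trunk of that block.

### 3.2 Patterns

Let $m_i$ be the mass of the classes with lower end in block $i$. Order these classes by upper end, lowest first, and divide them into $1/\epsilon$ groups of equal mass, splitting classes as needed.

A *pattern* gives each block $i$ one of the following labels.

- *Local:* its cells serve the customers who start in them.
- *Absorbing:* it catches customers who start elsewhere.
- *Idle:* it offers nothing.
- *Clear*, with parameters $\ell_i\in\{0,\dots,1/\epsilon\}$ and $\sigma_i\in\{0,\epsilon m_i,\dots,m_i\}$: it offers only bush products and promises to send mass $\sigma_i$ upward.

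Local and absorbing blocks are *barriers*. Let $p(i)$ be the nearest barrier strictly above $i$, or a fictitious node $0$ above the root if there is none.

A class with lower end in $i$ is *open* if its upper end is strictly below $p(i)$. Let $o_i$ be the mass of these classes. A clear block *presumes* that exactly its first $\ell_i$ groups are open. Both sets are initial segments of the same order, so the *misclassified* mass is $|o_i-\ell_i\epsilon m_i|$. The *defect* of the pattern is
$$\sum_{i\text{ clear}}|o_i-\ell_i\epsilon m_i|+\sum_{i\text{ absorbing}}w(i).$$

The *inflow* $X_q$ of a barrier $q$ has two parts. The upward part is the sum of $\sigma_i$ over clear blocks with $p(i)=q$. The downward part is the mass of downward classes that pass through $q$ and start strictly below $p(q)$. In every pattern, $\sum_qX_q\le2T$.

Local and clear labels are *active*, and each block has at most $3/\epsilon^2$ of them. They prescribe the work of a cell as follows.

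- Under the local label, the cell may offer any of its products. It *handles* the classes with origin in the cell.
- Under a clear label, it may offer only bush products. It handles the classes with lower end in the cell that are upward or presumed open. Its *supply* is the mass of handled upward classes that are not presumed open and find nothing offered in the cell.

A handled class is *credited* with the first product on its list that the cell offers. Only barriers offer trunk products, so this is the true choice unless the class is misclassified.

Every assortment $S$ defines a pattern $\pi(S)$. A block is absorbing if it contains an offered trunk neighbor of a large gap. Otherwise it is local if it contains an offered trunk node. All other blocks are clear. For these, we round $o_i$ down to obtain $\ell_i\epsilon m_i$, and then round the total supply of the cells down to obtain $\sigma_i$.

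Call a class *exceptional* for $S$ if it is misclassified, or if it has an end in a medium gap, in an absorbing block, or in a small gap containing the first or last trunk node of a cell.

**Lemma 3.1.** *For every assortment $S$:*

*(a) The pattern $\pi(S)$ has $O(T/d)$ absorbing blocks and negligible defect. The exceptional mass is at most $O(\epsilon T)$ plus the weight of the medium gaps.*

*(b) If a nonexceptional class chooses $j$, then either it is credited with $j$, or $j$ is a trunk product of an absorbing block $q$. Call the latter a bulk choice. The mass of bulk choices in $q$ is at most $X_q+\epsilon\sum_{i:p(i)=q}m_i$.*

*Proof.* (a) There are at most $2T/d$ large gaps, each with at most one upper neighbor. A lower neighbor is either the first offered node of its stem or lies in the same stem as the top of its gap. The first case occurs at most once per stem, and the second at most once per gap. So there are $O(T/d)$ absorbing blocks, of total weight $O(MT/d)=O(\epsilon T)$. The misclassified mass is at most $\epsilon T$. The small gaps in the definition have total weight $O(aT/b)=O(\epsilon T)$.

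(b) Suppose the origin is located at an offered trunk node or in a small gap. In the latter case, the gap and both its neighbors lie in one cell. In both cases the block is local and the choice is made in the cell of the origin, so it is credited.

Otherwise the origin is in a large gap. A block that meets this gap and contains an offered trunk node is absorbing. So the block of the origin is clear, as is every block that the customer crosses completely before choosing.

If $j$ is in a bush, that bush contains her lower end and is attached to the gap. Its block is therefore clear, and she is either upward or open. She is credited with $j$.

If $j$ is on the trunk, its block $q$ is absorbing and her list passes through $q$. A downward class is then counted in $X_q$. An upward class is counted in the supply of a clear block $i$ with $p(i)=q$, and that supply is at most $\sigma_i+\epsilon m_i$. □

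### 3.3 Schedules and Plans

Divide the horizon into $K$ equal *windows*. A *schedule* specifies a distribution over patterns for each window $k$, together with budgets
$$0\le y_{ik}\le \tfrac1K\,\mathbb E_k\big[X_i\mathbf 1\{i\text{ absorbing}\}\big].$$
Let $z_{ik}(\xi)$ be the probability that block $i$ has active label $\xi$ in window $k$. We now define what a single block can earn from $(z,y)$.

For a cell $C$ and active label $\xi$, each permitted assortment gives a vector $(x,s)$. Here $x_j$ is the mass credited with $j$, and $s$ is the supply. Under the local label we set $s=\sigma=0$. Let $P_C(\xi)$ consist of the nonnegative vectors dominated by a convex combination of these vectors.

A *cell plan* is a randomized, history-dependent rule for the following process. In each window $k$:

1. The plan picks $(x^\xi,s^\xi)\in P_C(\xi)$ for every active $\xi$.
2. At most one *local sale* occurs. It is of product $j$ with probability $\frac1K\sum_\xi z_k(\xi)x^\xi_j$. These probabilities sum to at most $w(C)/K\le2\epsilon$.
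3. The plan *requests* units of trunk products of $C$, at most $K$ units over the whole horizon.

A *block plan* declares some cells *pooled* and runs independent cell plans in the others. Pooled cells use the empty assortment under every active label. The block plan also fixes integers $u_1,\dots,u_K\in[0,T]$. In window $k$ it requests the $u_k$ most expensive remaining units of pooled trunk inventory, or all of them if fewer remain.

Let $D$ count all local sales and requested units. Let $\rho_k$ be the expected number of units requested by unpooled cells in window $k$, and let $s_k^\xi$ be the total supply of all cells. Define

$$F_i(z,y)=\max_{\text{plans}}\Big\{\mathbb E\,U(D)-\sum_k(\rho_k+u_k-y_k)^+-\sum_{k,\xi}\frac{z_k(\xi)}K\big(\sigma(\xi)-\mathbb E\,s_k^\xi\big)^+\Big\}. \tag{3}$$

The *value* of a schedule is $\sum_iF_i(z_i,y_i)$ minus the expected defect, averaged over windows.

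**Lemma 3.2.** *The value $F_i(z,y)$ and an optimal plan can be computed in polynomial time. Moreover,*
$$F_i(z',y')\ge F_i(z,y)-\sum_k(y_k-y'_k)^+-\frac{w(i)}K\sum_{k,\xi}|z_k(\xi)-z'_k(\xi)|.$$

*Proof.* Enumerate the pooled set and the integers $u_k$. The state of an unpooled cell consists of its part of $D$, which has at most $2K$ units, and the number of units requested. There are polynomially many states and requests.

Introduce variables for the probability of each state, for each pair of a post-sale state and a request, and for $\mathbb E[(x^\xi,s^\xi)\mathbf 1\{\text{state}\}]$. The last vector must lie in $P_C(\xi)$ scaled by the probability of the state. By Proposition 2.4, this is a linear condition of polynomial size. The transitions are linear, and (3) becomes a linear program. Every plan gives a feasible point, and normalizing a feasible point gives a plan.

The dependence on $y$ is immediate. For $z$, move first to the coordinatewise minimum of $z$ and $z'$, and then to $z'$. When $z$ decreases, let the plan simulate the missing sales. It loses at most their expected number, and the penalties do not grow. When $z$ increases, scale each $x^\xi$ down to preserve the sale probabilities. Only the last penalty grows, by at most $w(i)/K$ per unit of increase. □

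## 4 Reduction to a Deterministic Problem

We show that the best schedule has value close to $\mathrm{OPT}$. The first direction removes the dependence of the patterns on demand.

**Theorem 4.1.** *If $(s,s')$ is good, some schedule supported on patterns of the form $\pi(S)$ has value at least $\mathrm{OPT}-O(\epsilon T)$.*

*Proof.* **A short record.** Run $\Pi$, and let $S_t$ be its assortment in period $t$. Let $\Omega$ record the following.

- For each block, window and active label: the fraction $z_{ik}(\xi)$ of the window in which $\pi(S_t)$ uses that label, rounded down to a multiple of $\epsilon^3$.
- For each block and window: the integer part $y_{ik}$ of the sum of $X_i/T$ over the periods in which $i$ is absorbing.
- For each cell: whether more than $K$ customers choose its products.

The first item takes at most $\exp(O(n_BK\epsilon^{-3}))$ values. The second consists of $n_BK$ nonnegative integers with sum at most $2T$, so it takes at most $\exp(O(TK\log M/M))$ values. The third has $O(T/b)$ bits. By (2), the entropy of $\Omega$ is $O(\epsilon^2T)$.

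**Drawing the record in advance.** Draw $\omega$ from the law of $\Omega$, independently of the real arrivals. Generate a *shadow* sequence of arrivals with the conditional law given $\Omega=\omega$. In each period, couple the next shadow arrival maximally with the real one. Let $\Pi$ choose $S_t$ from the shadow history.

Consider the relative entropy, with respect to $\lambda$, of the conditional law of each shadow arrival. By the chain rule, the expectations of these terms sum to at most the entropy of $\Omega$. Pinsker's inequality and Cauchy–Schwarz bound the expected number of disagreements by $\sqrt{T\cdot O(\epsilon^2T)}$, which is negligible.

Unconditionally, the shadow sequence has the law of real arrivals. Hence the real choices from the sets $S_t$ have expected payoff at least $\mathrm{OPT}-O(\epsilon T)$. By Lemma 3.1(a) and goodness, the expected number of exceptional real customers is negligible.

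Now condition on $\omega$. The record is fixed, while each real arrival still has law $\lambda$ given the past. We build block plans for the recorded $(z,y)$.

**Pooled cells.** Pool the cells marked in the third item. There are at most $T/K$ of them, with total weight at most $2\epsilon T$, so their credited choices are negligible. Let $u_k$ be the expected number of real bulk choices in the pooled cells of the block in window $k$, rounded down. The value of the $u$ most expensive units is concave in $u$. By Jensen's inequality, the plan earns the expected payoff of these bulk choices, up to $K$ per block.

**Other cells.** Call a period *counted* if it is among the first $z_{ik}(\xi)T/K$ periods of window $k$ with active label $\xi$. The cell plan keeps a private simulation of the coupled process. Its local sale is the first real choice credited by the cell in a counted period of the window. Its requests are the real bulk choices in the cell, up to the first $K$.

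To see that this is a valid plan, condition on the history before the window. Let $s^\xi$ be the expected average supply over counted periods with label $\xi$. Define $x^\xi$ in the same way, using the zero vector in periods after the local sale. The number of these periods is fixed, so $(x^\xi,s^\xi)\in P_C(\xi)$. The local sale has exactly the law in step 2. Given that sale, the plan samples the rest of the window from its conditional law.

**Losses.** Uncounted active periods make up at most a $3\epsilon$ fraction of each window. The expected number of credited choices after the first is at most $(w(C)/K)^2$ per cell and window. Bulk choices beyond the first $K$ in unpooled cells are no more numerous than the disagreements. All three losses are negligible on average over $\omega$. By Lemma 3.1(b), we have accounted for every nonexceptional choice.

There is no supply penalty, since the supply is at least $\sigma(\xi)$ whenever label $\xi$ is used, and pooling only raises it. By Lemma 3.1(b), the request penalties sum to at most $n_BK+\epsilon T$. So for some $\omega$,
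$$\sum_iF_i(z_i,y_i)\ge\mathrm{OPT}-O(\epsilon T).$$

Take any run with this record, and use the uniform distribution over its patterns in each window. The budgets $y$ are feasible. The label probabilities differ from $z$ by at most $3\epsilon$ in total per block and window. Lemmas 3.1(a) and 3.2 complete the proof. □

For the converse, the difficulty is timing. A plan makes its requests at the end of a window, when the customers who could fill them have already left.

**Theorem 4.2.** *Given an efficiently samplable schedule and its numbers $(z,y)$, there is a polynomial time policy whose expected payoff is at least the value of the schedule minus $O(\epsilon T)$.*

*Proof.* Give each window an independent Poisson number of periods with mean $T/K$. Truncating this process at $T$ periods costs at most $\sqrt T$. In each period, draw a fresh pattern from the current distribution. Every block runs an optimal plan for (3).

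**Local sales.** Under label $\xi$, a cell draws its assortment from a distribution whose mean vector dominates $(x^\xi,s^\xi)$. It randomly discards credits so that the credited masses equal $x^\xi$. Let $\theta_j$ be the probabilities in step 2, and let $\theta=\sum_j\theta_j$. The numbers of credits in the window are Poisson with means $\theta_j$.

Report the first credit to the plan as its local sale. If there is none, report a fictitious sale with the probability needed to reach the law in step 2. A fictitious sale has probability $\theta-(1-e^{-\theta})\le\theta^2$, so their expected total is negligible. Within a block, each arrival is handled by at most one cell. By Poisson splitting, the cells of a block evolve independently.

Call window $k$ *busy* for a block if $\rho_k>\epsilon M$. The unpooled cells request at most $(M/b)K=M/\epsilon$ units, so at most $\epsilon^{-2}$ windows are busy. In a busy window the cells offer assortments as before, but the local sales reported to their plans are fictitious and are drawn at the start of the window. This costs at most $w(i)/(\epsilon^2K)\le\epsilon w(i)$.

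**Requests.** Each block keeps a queue of requested units. Pooled requests, and all requests of busy windows, join at the start of their window. Other requests join at the start of the next window. An absorbing block offers only the product at the head of its queue, or nothing if the queue is empty.

Call a customer a *delivery* to $q$ if $q$ is absorbing in her pattern and she belongs to the downward part of $X_q$ or to the supply of a clear block $i$ with $p(i)=q$. She is *void* if she is misclassified or has an end in $q$. A delivery that is not void chooses whichever trunk product $q$ offers. The expected total of void deliveries and false credits is at most the average defect.

Let $Y_k$ count the deliveries to a block in window $k$, and let $Z_k$ count the units requested by its unpooled cells. If the queue ends nonempty, consider the last window start at which it became nonempty. Every later nonvoid delivery fills a request. The requests arriving from then on belong to that window or later ones, apart from those of one nonbusy window. So the number of unfilled requests is at most

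$$\epsilon M+\sum_k|Z_k-\rho_k|+\sum_k(\rho_k+u_k-y_k)^++\sum_k(y_k-Y_k)^++\#\{\text{void deliveries}\}. \tag{4}$$

By independence, the second term has expectation at most $K^2\sqrt{M/b}\le\epsilon M$. The third term is the request penalty in (3).

For the fourth term, condition on the decisions at the start of the window. The delivery counts are then Poisson. Summed over blocks, their means fall short of the budgets by at most
$$\sum_{i,\xi}\frac{z_{ik}(\xi)}K\big(\sigma(\xi)-s_{ik}^\xi\big)^+.$$
Each $s_{ik}^\xi$ has variance at most $\sum_Cw(C)^2\le4bM$. Summed over windows, the expected shortfall is thus at most the supply penalties in (3) plus $O(n_B\sqrt{bM})$. Poisson fluctuations add at most $\sum_{i,k}\sqrt{y_{ik}}\le\sqrt{2n_BKT}$. Both extra terms are negligible.

The real payoff is at least the planned payoff minus the fictitious sales, false credits and unfilled requests. Summing (4) over blocks proves the theorem. □

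## 5 Main Algorithm

It remains to find a schedule of nearly optimal value.

### 5.1 Regions and Floodings

In the tree of blocks, join each block to a child with the most descendants, forming *heavy paths*. For every other child, insert a *junction* on the heavy path just below the parent and hang the child from it. Each heavy path is now a sequence of *items*: blocks, and junctions together with their hanging subtrees.

We build a hierarchy of *regions*. Each region is a run of consecutive items, and its nodes on the heavy path form its *spine*. The top region is the root's heavy path, at depth one. A run of several items is divided, by at most two binary splits, into its median item and the runs on either side. The median is taken by number of blocks. A junction has one child, namely the heavy path hanging from it. The leaves are the blocks.

A junction holds at most half of the blocks in the region of its whole heavy path. So the number of blocks at least halves every six levels, and the depth is $H=O(\log T)$.

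Let $W(R)$ be $2M$ times the number of blocks in $R$, so that $W(R)\ge w(R)$. Let $W^+(R)$ be this quantity for the parent of $R$, or for $R$ itself at the top. Then
$$\sum_RW^+(R)=O(HT). \tag{5}$$

A block may need to absorb for only a tiny fraction of the time. To avoid tracking such fractions, we let whole regions absorb. A *flooding* selects disjoint *flooded* regions, each with a block on its spine, and labels all other blocks local or clear. The barriers are the local blocks and all spine nodes of flooded regions.

Let $p(R)$ be the nearest barrier above $R$. Define $o_i$ as before. Define the inflow $X_R$ of a flooded region as before, treating $R$ as one block. A flooding is *tame* if $X_R\le2W^+(R)/\epsilon$ for every flooded $R$. Its defect is
$$\sum_{i\text{ clear}}|o_i-\ell_i\epsilon m_i|+2\sum_{R\text{ flooded}}W(R).$$

A *flood schedule* has a distribution over floodings for each window. It forms the budgets $y_{ik}$ by dividing at most $\frac1K\mathbb E_k[X_R\mathbf 1\{R\text{ flooded}\}]$ among the spine blocks of each $R$. Its value is defined as for schedules.

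**Lemma 5.1.** *(a) Every flood schedule yields a schedule of at least the same value. (b) If $(s,s')$ is good, some flood schedule of tame floodings has value at least $\mathrm{OPT}-O(\epsilon T)$.*

*Proof.* (a) In each flooded $R$, make one spine block absorbing and all other blocks idle. Choose that block independently, in proportion to the budget shares, or arbitrarily if they are all zero. Its inflow is at least $X_R$. The numbers $o_i$ change only through classes with upper end in a flooded region. The term $2W(R)$ pays for this change and for the weight of the absorbing block.

(b) Take a pattern from Theorem 4.1. Mark every absorbing block. For each barrier $q$, also mark every region $R$ that has $q$ on its spine and satisfies $W(R)\le\epsilon X_q$. Flood the maximal marked regions. By Lemma 3.1(a), their total $W$ is at most $2\epsilon T+O(MT/d)$, which is negligible.

If a flooded $R$ is a whole heavy path, then $X_R=0$. Otherwise $X_R$ is at most the sum of the original inflows of the highest and lowest barriers on its spine. The parent is unmarked, so each of these is less than $W^+(R)/\epsilon$. The flooding is therefore tame.

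The original inflows of absorbing blocks in $R$ are included in $X_R$, and go to spine blocks, except for contributions of classes with an end in $R$. Return the included amounts to the same blocks. The lost budgets, the added defect and the weight of blocks that lose their active label are all $O(\sum_RW(R))$, where the sum is over flooded regions. Lemma 3.2 gives the claim. □

### 5.2 A Short Description of a Flooding

Put $\eta=\epsilon/H$, $h=6\lceil\log_2(1/\eta)\rceil$ and $\delta=\epsilon/h$. Descending $h$ levels multiplies $W$ by at most $\eta$. Let $\lfloor x\rfloor_R$ round $x$ down to the grid consisting of zero and the numbers $\eta W^+(R)(1+\delta)^j$, $j\ge0$, that are at most $2W^+(R)/\epsilon$. The grid has $O(h/\delta)$ points. For $x\le2W^+(R)/\epsilon$, rounding loses at most $\delta x+\eta W^+(R)$.

Rounding a quantity at all $H$ levels would lose too much, so we use selected levels. Fix a flooding and disregard regions strictly inside flooded ones. A region is *blocked* if its spine contains a barrier. A child *continues* its parent if they have the same $p(\cdot)$. This fails exactly for the lower child of a split whose upper child is blocked.

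Starting at $R$, move to the parent for as long as the current region continues it. Among the regions visited, including $R$, the *anchor* of $R$ is the one whose depth is divisible by the largest power of two. A region that is its own anchor is a *checkpoint*. Two facts follow.

- Nested regions with a common $p(\cdot)$ include at most $1+\log_2H\le h$ checkpoints.
- A given region has at most $h$ possible anchors, since the anchor's depth is obtained by zeroing low-order bits of its own depth.

We now define three kinds of estimates.

**Views.** Let $\mu_R(p)$ be the mass of classes with lower end in $R$ and upper end above $R$ but strictly below $p$. Each checkpoint $u$ has a *view* $(p_u,f_u)$. The node $p_u$ lies above $u$ and at or below $p(u)$. The number $f_u$ estimates the downward mass that passes through $u$ and starts strictly below $p(u)$.

For $R\subseteq u$ with $p(R)=p(u)$, define $f_u(R)$ as follows. Take the mass of downward classes that pass through $R$, have an end in $u$, and start strictly below $p_u$. Add $f_u$ if the spine of $R$ lies on the spine of $u$.

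The top region has view $(0,0)$. For any other checkpoint $R$, first form a pair $(\hat p,\hat f)$.

- If $R$ continues its parent, whose anchor is $u$, let $(\hat p,\hat f)=(p_u,f_u(R))$.
- Otherwise, take the region $h$ levels below the parent that contains $p(R)$, and let $\hat p$ be its lowest spine node. If there is no such region, let $\hat p=p(R)$. Let $\hat f$ be the downward mass that passes through $R$ and starts strictly below $\hat p$.

Let $p_R$ be the lowest node above $R$ with $\mu_R(p_R)\ge\lfloor\mu_R(\hat p)\rfloor_R$, and let $f_R=\lfloor\hat f\rfloor_R$. For a clear block $i$ with anchor $u$, let $\tilde o_i$ be $o_i$ computed with $p_u$ in place of $p(i)$.

**Upward flow leaving a region.** Let $\Sigma_R$ be the sum of $\sigma_i$ over clear blocks in $R$ with $p(i)=p(R)$. We estimate it by $s_R$, computed from the leaves upward. Take $\sigma_i$ for a clear block, zero for a local block or flooded region, and otherwise the sum of the estimates of the continuing children. At a checkpoint, apply $\lfloor\cdot\rfloor_R$. Elsewhere, round down to a multiple of $\eta W^+(R)$.

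**Upward flow entering a region.** For blocked $R$, the number $J_R$ estimates the supply that reaches its lowest barrier from below $R$. It is zero for a whole heavy path. If $R$ has upper child $R'$ and lower child $R''$, set, for whichever of them are blocked,
$$J_{R''}=\lfloor J_R\rfloor_{R''},\qquad J_{R'}=\big\lfloor s_{R''}+J_R\mathbf 1\{R''\text{ not blocked}\}\big\rfloor_{R'}.$$
The second rule uses $s_{R''}$ only when $R''$ is a checkpoint.

For a flooded $R$ with anchor $u$, put $\tilde X_R=J_R+f_u(R)$.

**Lemma 5.2.** *In every flooding, all these estimates are at most the quantities they estimate, and $\sum_i(o_i-\tilde o_i)$ is negligible. In a tame flooding, $\sum_R(X_R-\tilde X_R)$ is also negligible.*

*Proof.* Every step rounds a number down or moves a node down, which gives the first claim. By (5), errors of $O(\eta W^+(R))$ per region are negligible in total.

Say that a class is *lost* at a checkpoint $R$ if its lower end is in $R$ and its upper end is strictly below the preceding position but not strictly below $p_R$. The preceding position is $p_u$ in the first case of the view rule and $p(R)$ in the second. The mass lost at $R$ is at most $\delta\mu_R(p(R))+2\eta W^+(R)$.

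A class counts in $\mu_R(p(R))$ only if $R$ contains its lower end and $p(R)$ is the nearest barrier above its upper end. It therefore counts at no more than $h$ checkpoints. The total lost mass is at most $\delta hT+O(\epsilon T)$. Every class contributing to $o_i-\tilde o_i$ is lost, which proves the second claim.

Now suppose the flooding is tame, and let $R$ be flooded. Every value of $f$ or $J$ that contributes to $\tilde X_R$ is at most $X_R$ and is rounded at a region containing $R$. By tameness, it is within the range of that region's grid. A region's $f$ contributes only to its highest spine barrier, and its $J$ only to its lowest. So additive errors are counted a bounded number of times.

Expand the view rule along the checkpoints above $R$. The downward part of $X_R-\tilde X_R$ consists of lost classes that stop at $R$, each counted once, and at most $h$ roundings of $f$. The relative errors add at most $h\delta X_R$.

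For the upward part, each $\sigma_i$ meets at most $h$ checkpoints in the computation of $s$, for a total relative error of at most $h\delta T$. Finally, consider the roundings of $J$ on the way down to $R$. At a region with $\eta W^+\ge X_R$, the loss is at most $\eta W^+$. At the others, $W^+$ lies between $\epsilon X_R/2$ and $X_R/\eta$. There are $O(h)$ such regions, and their relative errors add $O(h\delta X_R)$. Since $\sum_RX_R\le2T$, the total is negligible. □

**States.** The view rule refers to the position of a barrier, which has too many possible values. We encode only what is needed. Let $R$ be blocked. Consider each split at most $h$ levels above $R$ whose upper child has the spine of $R$ on its spine. The *signature* of $R$ lists the view that the lower child of that split would receive from the lowest barrier of $R$.

As this barrier moves down the spine, each entry changes monotonically and hence $O(h/\delta)$ times. So there are $O(h^2/\delta)$ signatures. The entry for a split exactly $h$ levels above $R$ does not depend on the barrier. The other entries can be read from the signature of the lowest blocked child. For a flooded region or a local block, the signature is fixed.

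The *data* of $R$ consist of:

- whether it is flooded and whether it is blocked;
- its label, if it is a block;
- its signature and $J_R$, if it is blocked;
- its view and $s_R$, if it is a checkpoint.

The *tag* of $R$ is its anchor together with the anchor's data. Its *state* consists of its data and its tag. Regions strictly inside flooded ones have a null state with no tag. Each region has $(h/\epsilon)^{O(1)}$ possible states, and the state determines $\tilde o_i$ or $\tilde X_R$.

Apart from the recursion for $s$, every rule above involves only the states of one region and its children. Call such a combination *compatible* if it obeys these rules.

### 5.3 The Dynamic Program

Let $L=H^2/\epsilon^4$. We represent each window by $L$ equally likely *slots*. A table entry for region $R$ specifies the following for every window.

1. A histogram giving the number of slots in each state.
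2. An *account* $A_R(\kappa)$ for each tag $\kappa$, representing the sum of $s_R$ over slots with that tag. If the anchor in $\kappa$ is $R$ itself, the account equals the number of such slots times the recorded $s_R$. Otherwise it is a multiple of $\eta W^+(R)$ in $[0,LW(R)]$.
3. An integer budget $t_R\in[0,2T]$ inherited from larger regions.

The *available budget* of $R$ is $t_R$ plus the sum of $\tilde X_R/(LK)$ over its flooded slots.

An entry for a block $i$ is feasible if its states obey the rules and each account is at most the sum of $\sigma_i$ over slots with that tag. The histogram determines $z_i$, and the available budgets give $y_i$. The entry's value is $F_i(z_i,y_i)$ minus the block's terms in the average defect, with $\tilde o_i$ in place of $o_i$.

For any other region, maximize over entries of the children and over counts of compatible combinations that agree with all the histograms. Impose two conditions in each window.

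- The inherited budgets of the children sum to at most the available budget of $R$. The child of a junction inherits zero.
- For every tag $\kappa$ of $R$,
$$A_R(\kappa)\le\sum_{R'\text{ child of }R}\big(A_{R'}(\kappa)+B_{R'}(\kappa)\big). \tag{6}$$
Here $B_{R'}(\kappa)$ sums the recorded $s_{R'}$ over slots in which $R$ has tag $\kappa$ and $R'$ is a checkpoint that continues $R$. An account for an impossible tag is zero.

The value is the sum of the children's values minus the term of $R$ in the average defect. At the top, maximize over entries with zero inherited budget and non-null states that obey the initial rules.

**Theorem 5.3.** *For fixed $\epsilon$, the dynamic program runs in polynomial time. If its value is $v$, it yields an efficiently samplable flood schedule of value at least $v-O(\epsilon T)$. If $(s,s')$ is good, then $v\ge\mathrm{OPT}-O(\epsilon T)$.*

*Proof.* **Running time.** The histograms, accounts and combination counts consist of $K(h/\epsilon)^{O(1)}$ numbers. Each has $O(L/\eta)$ possible values. For fixed $\epsilon$, this gives $\exp((\log\log T)^{O(1)})=T^{o(1)}$ possibilities. There are $(2T+1)^K$ budget vectors, and Lemma 3.2 evaluates the leaves.

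**Lower bound on $v$.** Take the flood schedule of Lemma 5.1(b), and replace $X_R$ and $o_i$ by their estimates. By Lemmas 3.2 and 5.2, the loss is negligible.

Draw $L$ independent floodings per window. The average defect is unchanged in expectation. The label frequencies of a block change by $O(1/(\epsilon\sqrt L))=O(\epsilon)$ in expected $\ell_1$ distance. By tameness and (5), the expected total loss of budget is at most
$$\sum_R\frac{2W^+(R)}{\epsilon\sqrt L}=O(\epsilon T).$$
By Lemma 3.2, some sample has negligible loss. Rounding inherited budgets down from the top costs a further $O(n_BK)$. The states of this sample are compatible, and (6) holds slot by slot. This gives a feasible solution of the required value.

**Recovering a flood schedule.** For each window, draw the top state from its histogram. Then repeatedly draw the states of the children from the combination counts, conditional on the state of the parent. Every region's state has the law given by its histogram. The resulting states define a flooding. Its views are those of Section 5.2, since their rules do not involve $s$ or $J$. By Lemma 5.2, the defect is understated by a negligible amount, and the downward inflows are not overstated.

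It remains to check the upward inflows. We prove, from the leaves upward, that
$$\mathbb E\big[\Sigma_R\mathbf 1\{R\text{ has tag }\kappa\}\big]\ge A_R(\kappa)/L. \tag{7}$$
For blocks, this is the feasibility condition. For a checkpoint state, (7) says that the conditional mean of $\Sigma_R$ is at least the recorded $s_R$. By the Markov property, this remains true after conditioning on any states outside the descendants of $R$.

Now consider a child of $R$. If it is not a checkpoint, it continues $R$ and shares its tag, so induction bounds its contribution below by $A_{R'}(\kappa)/L$. If it is a continuing checkpoint, the preceding observation gives $B_{R'}(\kappa)/L$. Inequality (6) then proves (7).

For flooded $R$, the number $J_R$ is at most a sum of recorded values $s_u$. The checkpoints $u$ in this sum are disjoint from $R$ and from each other, and their true outflows $\Sigma_u$ enter $X_R$. Whether $R$ is flooded and $u$ occurs in the sum is determined by states outside the descendants of $u$. Therefore
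$$\mathbb E[X_R\mathbf 1\{R\text{ flooded}\}]\ge\mathbb E[\tilde X_R\mathbf 1\{R\text{ flooded}\}].$$
The program passes budgets only along spines, so its budgets are feasible for this flood schedule. □

*Proof of Theorem 2.2.* Run the dynamic program for all $\epsilon^{-2}$ pairs $(s,s')$ and keep the largest value. Some pair is good, so this value is at least the original optimum minus $O(\epsilon T)$. Theorem 5.3, Lemma 5.1(a), Theorem 4.2 and Lemma 2.5 turn it into a feasible policy with negligible further loss. Rescale $\epsilon$. □

## 6 Conclusion

With product-level inventories, stationary arrivals and a bounded price ratio, the dynamic program for the tree choice model can be approximated to any fixed relative accuracy in polynomial time. Small inventories and long lists are no obstacle. For arbitrary prices, the loss is at most $\epsilon r_{\max}Q$.

Three questions remain open. The first is whether a multiplicative scheme exists for arbitrary prices. One very expensive sale can then change the best decision for many cheap products, so a schedule fixed in advance may not suffice. The second is whether the result extends to several fares sharing one inventory, where Lemma 2.5 fails. The third is whether the dependence on $\epsilon$ can be made practical.

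## A Proofs

**Proof of Theorem 2.1.** Scale so that $r_{\max}=1$. We may assume $T\ge1/\epsilon$, since smaller instances are solved exactly. Write $\mathrm{OPT}(c,T)$ to show the inventory and horizon.

Offer everything in stock for $T_0=\lceil\epsilon T\rceil$ periods, and let $c'$ be the remaining inventory. We have
$$r\cdot(c-c')+\mathrm{OPT}(c',T-T_0)\ \ge\ \mathrm{OPT}(c,T-T_0)\ \ge\ (1-2\epsilon)\,\mathrm{OPT}.$$
The first inequality follows from Lemma 2.5 and the form of $U$. For the second, run the optimal policy with simulated customers in a uniformly random set of $T_0$ periods. Each of its sales is real with probability $1-T_0/T$.

Call a class *relevant* if its list contains a product with $c'_j>0$, and let $\gamma$ be the total arrival probability of these classes. In every initial period, the conditional purchase probability was at least $\gamma$. So $T_0\,\mathbb E\gamma\le Q$, and $\Lambda=\gamma(T-T_0)$ satisfies $\mathbb E\Lambda\le Q/\epsilon$. It suffices to solve the remaining problem with loss $O(\epsilon^2\Lambda)$. Let $Z$ be its binomial number of relevant customers.

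If $\Lambda<\epsilon^{-4}$, solve (1) exactly with sales capped at $\epsilon^{-6}$. The loss is at most
$$\mathbb E(Z-\epsilon^{-6})^+\le\epsilon^6\,\mathbb E[Z(Z-1)]\le\epsilon^2\Lambda.$$

Otherwise, consider the instance with exactly $\lceil\Lambda\rceil$ relevant customers. Relaxed policies transfer between the two instances by simulating or skipping irrelevant periods. Each direction loses at most $\mathbb E|Z-\lceil\Lambda\rceil|\le\sqrt\Lambda+1=O(\epsilon^2\Lambda)$. Apply Theorem 2.2 with accuracy $\epsilon^2$.

The total expected loss is $O(\epsilon Q)$. Rescaling $\epsilon$ proves the first claim, and $\mathrm{OPT}\ge r_{\min}Q$ gives the second. □

**Proof of Proposition 2.3.** Both reductions are standard. For arbitrary paths we use vertex cover, as in [21]. Given a cubic graph $(V,E)$, form a star with a dummy center, a leaf of price 1 for each vertex, and one leaf of price 2. Each leaf has one unit, and $T=1$. Create equally likely classes: one joining the ends of each edge, and one running from each vertex to the expensive leaf. The optimal revenue is proportional to $2|V|+|E|$ minus the size of a minimum vertex cover. That size is APX-hard to compute [22] and is at least $|V|/2$.

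For three resources per product, take an instance of three-dimensional matching, which is APX-hard [23]. Its elements are unit resources and its $n$ triples are products of price 1. Use equally likely singleton lists and $T=n^3$. Every product is requested with overwhelming probability, so the optimal revenue is within $o(1)$ of the maximum matching size. □

## References

[1] A. Paul, J. M. Davis, J. Feldman. Revenue management under a nonparametric ranking based choice model. Manuscript, 2015. See also A. Paul, J. Feldman, J. M. Davis, Assortment optimization and pricing under a nonparametric tree choice model, *M&SOM*, 2018.

[2] D. Honhon, S. Jonnalagedda, X. A. Pan. Optimal algorithms for assortment selection under ranking-based consumer choice models. *M&SOM*, 2012.

[3] D. Zhang, W. L. Cooper. Revenue management for parallel flights with customer-choice behavior. *Operations Research*, 2005.

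[4] Q. Liu, G. van Ryzin. On the choice-based linear programming model for network revenue management. *M&SOM*, 2008.

[5] N. Golrezaei, H. Nazerzadeh, P. Rusmevichientong. Real-time optimization of personalized assortments. *Management Science*, 2014.

[6] G. Gallego, A. Li, V.-A. Truong, X. Wang. Online resource allocation with customer choice. arXiv:1511.01837.

[7] M. Fadin, H. Topaloglu. Killing the case for randomization in dynamic assortment optimization. arXiv:2607.00328.

[8] H. Zhang, Y. Li, W. T. Huh. Multi-capacity online assortment optimization with consecutive stays under Markov chain choice. arXiv:2610.27661.

[9] A. Aouad, R. Levi, D. Segev. Approximation algorithms for dynamic assortment optimization models. *Mathematics of Operations Research*, 2019.

[10] J. Feldman, H. Zhang, Y. Huang. Inventory and assortment optimization under general choice: A unified approximation framework. arXiv:2611.05708.

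[11] C. Papadimitriou, T. Pollner, A. Saberi, D. Wajc. Online stochastic max-weight bipartite matching: Beyond prophet inequalities. *EC*, 2021.

[12] M. Braverman, M. Derakhshan, T. Pollner, A. Saberi, D. Wajc. New philosopher inequalities for online Bayesian matching, via pivotal sampling. arXiv:2407.15285.

[13] N. Anari, R. Niazadeh, A. Saberi, A. Shameli. Nearly optimal pricing algorithms for production constrained and laminar Bayesian selection. *EC*, 2019.

[14] I. DeHaan, K. Pashkovich. Matroid Bayesian online selection. arXiv:2406.00224.

[15] D. Segev. Near-optimal adaptive policies for serving stochastically departing customers. arXiv:2209.13878.

[16] A. AmaniHamedani, A. Aouad, A. Saberi. Adaptive approximation schemes for matching queues. arXiv:2501.08775.

[17] K. Marton. A simple proof of the blowing-up lemma. *IEEE Transactions on Information Theory*, 1986.

[18] D. Hochbaum, W. Maass. Approximation schemes for covering and packing problems in image processing and VLSI. *Journal of the ACM*, 1985.

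[19] D. Sleator, R. Tarjan. A data structure for dynamic trees. *Journal of Computer and System Sciences*, 1983.

[20] P. Fenwick. A new data structure for cumulative frequency tables. *Software: Practice and Experience*, 1994.

[21] J. Feldman, A. Paul, H. Topaloglu. Assortment optimization with small consideration sets. *Operations Research*, 2019.

[22] P. Alimonti, V. Kann. Some APX-completeness results for cubic graphs. *Theoretical Computer Science*, 2000.

[23] V. Kann. Maximum bounded 3-dimensional matching is MAX SNP-complete. *Information Processing Letters*, 1991.
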